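# Limits of bumpless linear output feedback for asynchronously switched systems with minimal modes: An average dwell time threshold at half the delay bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched linear plant is controlled by one time-invariant dynamic output feedback controller per mode, followed by a common first-order bumpless transfer filter. Each switch reaches the controller after a time-varying delay of at most $\tau_d$. On long horizons, the usual Lyapunov criteria require an average dwell time $\tau_a>\tau_d$. We prove that every $\tau_a>\tau_d/2$ suffices if the modes are controllable and observable, for any filter gain, even though plant and controller may then be mismatched all the time. The factor $1/2$ is exact whenever the modes have no common time-invariant stabilizer and the chatter bound $N_0$ is at least two. We also determine the transient cost for an explicit planar system with $\tau_d=1$, $\tau_a=1/2+\varepsilon$, $0<\varepsilon\le1/10$ and $N_0\ge10$. The logarithm of its least overshoot on a horizon $T\ge4$ is of order $\min\{T,N_0\varepsilon^{-1}\ln\varepsilon^{-1}\}$. The lower bound holds for every controller order and allows arbitrary resets at the controller updates.

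**Keywords:** Asynchronous switching; Average dwell time; Bumpless transfer; Finite-time boundedness; Simultaneous stabilization

## 1. Introduction

A controller for a switched system usually learns of a switch some time after it occurs. The standard analysis lets a Lyapunov function grow at rate $\beta>0$ during the mismatch, decay at rate $\alpha>0$ afterwards, and jump by a factor $\mu\ge1$ at each update. With delays bounded by $\tau_d$, Zhang and Gao [3] obtained stability when the average dwell time (ADT) [2] satisfies

$$
\tau_a>\tau_d+\frac{\beta\tau_d+\ln\mu}{\alpha}.\tag{1}
$$

Refinements appear in [4,5]. Pole assignment under delayed detection and related sufficient conditions are studied in [6–8]. Berger and Jungers [9] treat small ADT by sampling the mode correspondingly fast.

Liu, Wu, Du and Fei [1] combined asynchronous switching with dynamic output feedback, a low-pass filter that keeps the plant input continuous, and finite-time specifications. For fixed Lyapunov data, their ADT condition for finite-time stability tends to (1) as the horizon grows. Their $H_\infty$ theorem imposes (1) directly.

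We ask how far any design within their architecture can improve on this. A natural guess is that the first term of (1) must remain, because for $\tau_a\le\tau_d$ the correct controller need never be active. We know of no earlier result that stabilizes all families of minimal (controllable and observable) modes in that range with controllers of this type. The guess turns out to be wrong by a factor of two. The contributions are the following.

1. For minimal modes and any $\tau_a>\tau_d/2$, we construct a stabilizing controller of the form used in [1]. Its finite-time bounds and $H_\infty$ gain are independent of the horizon (Theorem 1).
2. For $\tau_a\le\tau_d/2$, time-varying delays and $N_0\ge2$, each sub-controller of a stabilizing design must stabilize every mode. So the threshold is exact for every minimal family that is not simultaneously stabilizable (Theorem 2 and Corollary 1).
3. For an explicit family with $N_0\ge10$, we determine the logarithm of the least overshoot near the threshold up to constant factors. Controller resets, in the spirit of [16], improve neither this order nor the threshold (Theorem 3).

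The construction uses high-gain pole placement [10,11], a shared controller state [12], and the Youla-type closed-loop maps of [13]. Delaying the feedback action to obtain a finite response is related to act-and-wait control [14], although our controller has no clock. The lower bounds rest on the classical parity obstruction to simultaneous stabilization [15], of which Lemma 6 is a finite-time version. They concern this architecture only, since periodic controllers can avoid that obstruction [17].

Section 2 fixes the model. Section 3 builds the controller and estimates the effect of one switch. Section 4 gives the dwell time threshold, Section 5 the examples, and Section 6 the conclusions. The theorems are proved in the appendices.

**Notation.** $|\cdot|$ is the Euclidean norm or its induced matrix norm. A strictly proper transfer matrix, its impulse response and its convolution operator share one symbol, and products of operators are compositions.

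## 2. Problem formulation and preliminaries

The plant has finitely many modes:

$$
\dot x=A_\sigma x+B_\sigma x_f+D_\sigma\omega,\qquad y=C_\sigma x+E_\sigma\omega.\tag{2}
$$

Mode $i$ is *minimal* if $(A_i,B_i)$ is controllable and $(C_i,A_i)$ is observable. The controller and filter of [1] are

$$
\dot x_c=A_{c\hat\sigma}x_c+B_{c\hat\sigma}y,\qquad u=C_{c\hat\sigma}x_c+D_{c\hat\sigma}y,\qquad \dot x_f=K_f(u-x_f).\tag{3}
$$

The scalar $K_f>0$ is given, and the dimension of $x_c$ is finite but free. Put $x_a=(x,x_c,x_f)$. Write $\mathcal A_{ij}$ for the closed-loop matrix when $(\sigma,\hat\sigma)=(i,j)$, and $\Phi(t,s)$ for the transition matrix.

**Definition 1.** Let $\sigma$ be right-continuous and piecewise constant, with $t_0=0$ and switching instants $0<t_1<t_2<\cdots$. Let $N(s,t)$ count its switches in $(s,t)$. The pair $(\sigma,\hat\sigma)$ is *admissible* if

$$
N(s,t)\le N_0+(t-s)/\tau_a\qquad(0\le s\le t)\tag{4}
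$$

and there are update instants $0=\hat t_0\le\hat t_1\le\cdots$ with

$$
t_k\le\hat t_k\le t_k+\tau_d,\qquad \hat\sigma=\sigma(t_k)\ \text{ on }[\hat t_k,\hat t_{k+1}).
$$

The pair is *non-overlapping* if also $\hat t_k\le t_{k+1}$ for all $k$.

The analysis in [1] concerns non-overlapping pairs. Our upper bounds cover all admissible pairs, and our lower bounds use only non-overlapping ones.

**Definition 2.** Each property below is required for all admissible pairs, with common constants.

- The loop is *exponentially stable* with rate $\alpha>0$ if $|\Phi(t,s)|\le Me^{-\alpha(t-s)}$ for $t\ge s\ge0$.
- It is *finite-time bounded* with respect to $(c_1,c_2,T,d,Q)$, where $Q>0$, if $x_a(0)^\top Qx_a(0)<c_1$ and $\int_0^T|\omega|^2\le d$ imply $x_a^\top Qx_a<c_2$ on $[0,T]$. The case $d=0$ is *finite-time stability*.
- It has *finite-time $H_\infty$ gain* $\gamma_s$ if $x_a(0)=0$ implies $\int_0^T|y|^2\le\gamma_s^2\int_0^T|\omega|^2$.

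**Definition 3.** The *overshoot* $\Omega(T)$ is the supremum of $|x(t)|/|x(0)|$ over $t\le T$, $x(0)\ne0$ and admissible pairs, with $\omega=0$, $x_c(0)=0$ and $x_f(0)=0$.

Thus $\Omega(T)^2$ is the least ratio $c_2/c_1$ for the plant state with identity weight, when the controller starts at rest.

**Lemma 1** (cf. [10,11]). *If $(A,B)$ is controllable, there are $c,p$ such that every $\kappa\ge1$ admits an $F$ with $|F|\le c\kappa^p$ and $|e^{(A+BF)t}|\le c\kappa^pe^{-\kappa t}$ for $t\ge0$.*

*Proof.* By Heymann's lemma, a preliminary feedback makes the pair controllable from one input direction. Ackermann's formula then gives an $F$, polynomial in $\kappa$, for which $M=A+BF+2\kappa I$ is nilpotent. Hence $e^{(A+BF)t}=e^{-2\kappa t}\sum_{k<n}M^kt^k/k!$, where $n$ is the state dimension. Finally, $t^k/k!\le e^{\kappa t}$. ∎

**Lemma 2.** *Let the modes be minimal, with transfer matrices $P_i$. For every real $K$ outside a proper algebraic set:*

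*(a) $A_i+B_iKC_i$ and $A_i$ have no common eigenvalue;*

*(b) if $P_i\ne P_j$, then $A_i+B_iKC_i$ and $A_j+B_jKC_j$ have no common eigenvalue.*

*Proof.* Put $\chi_i(s,K)=\det(sI-A_i-B_iKC_i)$.

Part (a) is the familiar absence of fixed modes [18]. Given $\lambda\in\mathbb C$, choose a complex $K$ that maximizes the rank of $M=\lambda I-A_i-B_iKC_i$. If $M$ were singular, the Hautus tests would give $B_iv$ outside its column space and $w^\top C_i$ outside its row space. Replacing $K$ by $K+vw^\top$ would then increase the rank. So $\chi_i(\lambda,\cdot)\not\equiv0$ for every $\lambda$, which proves (a).

Next, $\chi_i$ is irreducible over $\mathbb C$. Suppose $\chi_i=fg$ with both factors nonconstant. By the preceding paragraph, both depend on $K$. For generic $s,K,v,w$, both factors are then nonconstant along the line $K+\theta vw^\top$. This is impossible, because the determinant is affine in $\theta$.

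Since $\chi_i=\det(sI-A_i)\det(I-KP_i(s))$, the terms of degree zero and one in $K$ determine $P_i$. If $P_i\ne P_j$, then $\chi_i$ and $\chi_j$ are therefore distinct irreducible polynomials, monic in $s$. Their resultant in $s$ is a nonzero polynomial in $K$, which proves (b). ∎

## 3. Finite-time boundedness analysis

This section treats the auxiliary plant

$$
\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x,\qquad x\in\mathbb R^n.\tag{5}
$$

Its modes are assumed minimal and *separated*: any two have either the same transfer matrix or disjoint spectra. Appendix A reduces (2)–(3) to this case.

The idea is to correct a disturbance only after waiting $\tau_d/2$. Separation allows one correction to work for every mode. The first effect of a wrong controller mode then comes from a second trip around the loop. That takes time $\tau_d$, by which point the update has arrived.

Put $R_i=(sI-A_i)^{-1}$ and $P_i=C_iR_iB_i$. For $\kappa\ge1+\max_i|A_i|$, define

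$$
\Lambda=e^{\kappa\tau_d/2},\qquad \|z\|_{\mathcal I}=\operatorname*{ess\,sup}_{t\in\mathcal I}e^{\kappa t}|z(t)|,\qquad \|H\|_1=\int_0^\infty e^{\kappa t}|H(t)|\,dt .
$$

Then $\|Hz\|_{\mathbb R}\le\|H\|_1\|z\|_{\mathbb R}$. We write $a\lesssim b$ if $a\le c\kappa^pb$, where $c,p$ depend only on the modes and $\tau_d$. In particular, they do not depend on the parameter $\eta$ below.

**Lemma 3.** *For every $\eta>0$ there is a real, rational, strictly proper $L$ with*

$$
\int_0^{\tau_d/2}|L(t)|\,dt\le\eta\tag{6}
$$

*such that each of the transfer matrices*

$$
L,\qquad U_i=LC_iR_i,\qquad Y_i=R_iB_iL,\qquad X_i=R_i+R_iB_iLC_iR_i
$$

*has no pole other than $-2\kappa$ and satisfies $\|\cdot\|_1\lesssim\Lambda$.*

*Proof.* **Interpolation.** Fix $K$ as in Lemma 2(a). Put $\bar R_i=(sI-A_i-B_iKC_i)^{-1}$ and

$$
L_i=K(I-P_iK)^{-1}=K+KC_i\bar R_iB_iK.
$$

The resolvent identity gives

$$
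L_iC_iR_i=KC_i\bar R_i,\qquad R_iB_iL_i=\bar R_iB_iK,\qquad R_i+R_iB_iL_iC_iR_i=\bar R_i .
$$

All of these are holomorphic at the eigenvalues of $A_i$. Hence $U_i,Y_i,X_i$ are holomorphic there too, provided that

$$
L-L_i\ \text{ vanishes to order }2n\text{ at every eigenvalue of }A_i.\tag{7}
$$

The conditions (7) for different $i$ are compatible, because the modes are separated and $L_i$ depends only on $P_i$.

For each entry $\ell$ of $L$, (7) has the form $\int_0^\infty\ell(t)\psi(t)\,dt=b$. Here $b$ is a fixed real vector, and $\psi$ lists a real basis of the span of the functions $t^me^{-\lambda t}$, with $m<2n$ and $\lambda$ an eigenvalue of some $A_i$.

The Gram matrix

$$
W(h)=\int_{\tau_d/2}^{\tau_d/2+h}\psi\psi^\top dt
$$

is analytic in $h$ and positive definite for $h>0$. Its determinant vanishes to finite order at $0$, so $|W(1/\kappa)^{-1}|\lesssim1$. Take $\ell=\psi^\top W(1/\kappa)^{-1}b$ on $[\tau_d/2,\tau_d/2+1/\kappa]$ and zero elsewhere. This gives a kernel $L^0$ that satisfies (7), vanishes before $\tau_d/2$, and has $\|L^0\|_1\lesssim\Lambda$.

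**Rational approximation.** Polynomials times $e^{-2\kappa t}$ are dense for $\|\cdot\|_1$. Indeed, an annihilating function of growth $O(e^{\kappa t})$ has a Laplace transform whose derivatives all vanish at $2\kappa$, so it is zero.

The finitely many functionals in (7) are continuous and linearly independent. We may therefore approximate $L^0$ from this dense subspace and restore (7) by adding small multiples of fixed elements of the subspace. This gives $L$ with (7) and $\|L-L^0\|_1\le\min\{\eta,1\}$. Now (6), the bound on $L$, and the assertion about poles follow.

**The other norms.** For $t>0$,

$$
\dot Y_i=A_iY_i+B_iL,\qquad \dot U_i=U_iA_i+LC_i,\qquad \dot X_i=A_iX_i+B_iU_i .
$$

Each kernel is a polynomial times $e^{-2\kappa t}$, so these equations can be integrated backwards from infinity. For example,

$$
Y_i(t)=-\int_t^\infty e^{A_i(t-s)}B_iL(s)\,ds .
$$

Since $\kappa\ge|A_i|+1$, this gives $\|Y_i\|_1\le|B_i|\|L\|_1$. Likewise $\|U_i\|_1\le|C_i|\|L\|_1$ and $\|X_i\|_1\le|B_i|\|U_i\|_1$. ∎

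Take $F_j$ from Lemma 1. The controller is

$$
r_j=Ly-U_jB_ju,\qquad \xi_j=X_jB_ju-Y_jy,\qquad u=r_{\hat\sigma}+F_{\hat\sigma}\xi_{\hat\sigma}.\tag{8}
$$

We implement the strictly proper map $(u,y)\mapsto(r_j,\xi_j)_j$ by a single minimal realization, called the *bank*, with state $x_b$. Its only eigenvalue is $-2\kappa$. Only the last equation of (8) switches.

Two identities hold for arbitrary signals that vanish in the remote past, with $x$ locally Lipschitz and the bank initially at rest. First, $X_j=R_j+R_jB_jU_j$ gives

$$
\xi_j=R_jB_j(u-r_j).\tag{9}
$$

Second, put $f=\dot x-A_ix-B_iu$ and $g=y-C_ix$. Then $x=R_i(B_iu+f)$ and $r_i=L(y-P_iu)$, so

$$
r_i=U_if+Lg,\qquad x-\xi_i=X_if+Y_ig.\tag{10}
$$

Write $z=(x,\dot x,u,y)$. The next lemma covers the asynchronous interval.

**Lemma 4.** *For each $\kappa$, the number $\eta$ can be chosen so that the following holds. Let $\mathcal I=[a,b]$ with $b-a\le\tau_d$. Suppose that*

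$$
\dot x=A_ix+B_iu+f,\qquad y=C_ix+g
$$

*is controlled by (8) on $\mathcal I$, with any piecewise constant $\hat\sigma$, and that $x(a)=0$ and $x_b(a)=0$. Then $\|z\|_{\mathcal I}\lesssim\Lambda\|(f,g)\|_{\mathcal I}$.*

*Proof.* By shifting and scaling, assume $a=0$ and $\|(f,g)\|_{\mathcal I}=1$. Below, $M$ denotes constants that may depend on $\kappa$ but not on $\eta$ or $\hat\sigma$.

Put $y_0=C_iR_if+g$ and $\zeta=u-Ly_0$. Then

$$
u=U_if+Lg+\zeta,\qquad x=X_if+Y_ig+R_iB_i\zeta.\tag{11}
$$

Since $y=P_iu+y_0$, we have $r_j=Ly_0+d_j$, where

$$
d_j=L(P_i-P_j)\zeta+L(P_i-P_j)Ly_0 .
$$

By (9), at times when $\hat\sigma=j$ the control law reads

$$
\zeta=d_j+F_jR_jB_j(\zeta-d_j).\tag{12}
$$

On $[0,\tau_d]$, the kernel of $L(P_i-P_j)$ is bounded by $M$. The kernel of $L(P_i-P_j)L$ is bounded there by

$$
M\iint_{s_1,s_2\ge0,\ s_1+s_2\le\tau_d}|L(s_1)||L(s_2)|\,ds_1ds_2\le 2M\eta\|L\|_1 .
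$$

Here we used (6) and the fact that one of $s_1,s_2$ is at most $\tau_d/2$.

Thus (12) yields $|\zeta(t)|\le M\eta+M\int_0^t|\zeta|$. Gronwall's inequality gives $|\zeta|\le M\eta$, with a larger $M$. Choose $\eta$ so small that $\|\zeta\|_{\mathcal I}+\|R_iB_i\zeta\|_{\mathcal I}\le1$. Then (11) and Lemma 3 bound $x$ and $u$, and the plant equations bound $\dot x$ and $y$. ∎

Fix this $\eta$ from now on. The last lemma covers the synchronous interval.

**Lemma 5.** *Let $z$ be locally bounded and vanish in the remote past, with $x$ locally Lipschitz and the bank driven from rest. Suppose (5) holds with $\sigma=i$ for $t\ge a$, and the control law in (8) holds with $\hat\sigma=i$ for $t\ge b\ge a$. Then*

$$
\|z\|_{[b,\infty)}\lesssim\Lambda\|z\|_{(-\infty,a)}+e^{\kappa b}|x(b)|.
$$

*Proof.* The signals $f,g$ in (10) vanish after $a$. Hence

$$
\|r_i\|_{\mathbb R}+\|x-\xi_i\|_{\mathbb R}\lesssim\Lambda\|z\|_{(-\infty,a)}.
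$$

So $e^{\kappa b}|\xi_i(b)|$ satisfies the asserted bound. For $t\ge b$, (8) and (9) give $\dot\xi_i=(A_i+B_iF_i)\xi_i$. Lemma 1 therefore bounds $\|\xi_i\|_{[b,\infty)}$. The bounds on $x=\xi_i+(x-\xi_i)$ and $u=r_i+F_i\xi_i$ follow, and then those on $\dot x$ and $y$. ∎

The term $e^{\kappa b}|x(b)|$ carries no factor $\Lambda$. Consequently the two intervals together cost only one factor $\Lambda$ per switch.

## 4. Dwell time optimization

We return to the plant (2) and the controller class (3). No separation assumption is made.

**Theorem 1.** *Let all modes be minimal. Let $K_f>0$, $\tau_d>0$, $0<\varepsilon\le1/2$ and $\tau_a\ge\tau_d/2+\varepsilon$. There is a controller (3), independent of $N_0$ and $T$, with the following properties for every $N_0$.*

*(a) The loop is exponentially stable with rate $K_f$.*

*(b) For all $c_1,d,Q$ there are $c_2,\gamma_s$ such that, for every $T$, the loop is finite-time bounded with respect to $(c_1,c_2,T,d,Q)$ and has finite-time $H_\infty$ gain $\gamma_s$.*

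*(c) For every $T$,*

$$
\ln\Omega(T)\le C(N_0+1)\,\varepsilon^{-1}\ln\varepsilon^{-1},
$$

*where $C$ depends only on the modes, $K_f$ and $\tau_d$.*

*Proof.* See Appendix A. ∎

At $\tau_a=\tau_d/2$, two switches per delay are enough to maintain any mismatch indefinitely.

**Theorem 2.** *Let $0<\tau_a\le\tau_d/2$ and $N_0\ge2$. For every controller (3), all modes $i,j$ and every $T>0$, the matrix $e^{\mathcal A_{ij}T}$ is a limit of transition matrices $\Phi(T,0)$ of non-overlapping admissible pairs. In particular, exponential stability forces every $\mathcal A_{ij}$ to be Hurwitz.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Suppose the modes are minimal and no single finite-dimensional linear time-invariant output feedback controller stabilizes all of them. Let $N_0\ge2$, $\tau_d>0$ and $K_f>0$. Then an exponentially stabilizing controller (3) exists if and only if*

$$
\tau_a>\tau_d/2 .
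$$

*Proof.* Sufficiency is Theorem 1. If $\tau_a\le\tau_d/2$, Theorem 2 shows that any one sub-controller of a stabilizing design, together with the filter, would stabilize all modes. ∎

## 5. Illustrative examples

**Case 1 (two scalar modes).** Let $\dot x=ax\pm x_f$ and $y=x$, with $a\ge0$. Fix a sub-controller. Let $q(s)$ be its characteristic polynomial together with the filter, and let $p(s)/q(s)$ be the transfer function from $y$ to $x_f$.

The two closed-loop characteristic polynomials are $(s-a)q(s)\mp p(s)$. They are monic and take opposite values at $a$, so one of them has a real root in $[a,\infty)$. Corollary 1 therefore applies.

Let $N_0\ge2$. For $\tau_a>\tau_d/2$, one ratio $c_2/c_1$ serves all horizons. For $\tau_a\le\tau_d/2$, apply Theorem 2 to an eigenvector for that root. Finite-time stability then requires

$$
c_2/c_1\ge e^{2aT}
$$

for every controller (3) and every weight $Q$.

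**Case 2 (resets and the transient cost).** The proof of Theorem 2 uses the fact that a very short visit to another mode barely changes the controller state. Resets defeat that argument. The next example shows that they do not lower the threshold in general.

By a *controller with resets* we mean (3) together with a rule that reassigns $(x_c,x_f)$ at each update instant. The rule may be any function of the entire history strictly before that instant, including the plant state and mode. Set

$$
A=\begin{bmatrix}4&1\\0&4\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

Consider the eight minimal modes

$$
(J^{-m}AJ^m,\ \pm J^{-m}B,\ CJ^m),\qquad m=0,1,2,3.\tag{13}
$$

**Theorem 3.** *For the modes (13), let $\tau_d=1$, $K_f>0$ and $N_0\ge9$. Every controller (3), of any order and with or without resets, satisfies (a) and (b).*

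*(a) If $\tau_a\le1/2$, then $\ln\Omega(T)\ge T-2$.*

*(b) If $\tau_a=1/2+\varepsilon$ with $0<\varepsilon\le1/6$, then*

$$
\ln\Omega(T)\ge\min\Big\{T,\ \frac{N_0-9}{4\varepsilon}\ln\frac1{2\varepsilon}\Big\}-2 .
$$

*(c) Let $\Omega^*(T)$ be the infimum of $\Omega(T)$ over controllers, either with or without resets. If $\tau_a=1/2+\varepsilon$, $0<\varepsilon\le1/10$, $N_0\ge10$ and $T\ge4$, then*

$$
\frac1{160}\le\frac{\ln\Omega^*(T)}{\min\{T,\ N_0\varepsilon^{-1}\ln\varepsilon^{-1}\}}\le C',
$$

*where $C'$ depends only on $K_f$.*

*Proof.* See Appendix C. ∎

Thus the order of the bound in Theorem 1(c) cannot be improved in general, in either $N_0$ or $\varepsilon$. Even its logarithmic factor is necessary.

## 6. Conclusions

For minimal modes, the ADT requirement (1) can be lowered to $\tau_a>\tau_d/2$ within the bumpless architecture of [1]. When $N_0\ge2$ and the modes are not simultaneously stabilizable, no controller in that architecture does better. For the family (13), the logarithm of the least overshoot near this threshold is also determined up to constant factors.

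The lower bounds use time-varying delays and a chatter bound larger than one. For a constant delay or for $N_0=1$, Theorem 1 still applies, but we have not proved it sharp. We have also not estimated the controller order that the construction needs.

## Appendix A. Proof of Theorem 1

**Step 1: removing the filter.** Add a controller state $v$ and a new input $w$, with

$$
\dot v=w,\qquad u=v+w/K_f .
$$

Then $\frac{d}{dt}(x_f-v)=-K_f(x_f-v)$. When $x_f=v$ and $\omega=0$, the system with state $(x,v)$, input $w$ and output $(y,v)$ has the modes

$$
\left(\begin{bmatrix}A_i&B_i\\0&0\end{bmatrix},\ \begin{bmatrix}0\\I\end{bmatrix},\ \begin{bmatrix}C_i&0\\0&I\end{bmatrix}\right).
$$

They are minimal by the Hautus tests. By Lemma 2(b), a common feedback $w=K(y,v)+w'$ makes them separated, and it preserves minimality.

Regard the resulting system, with input $w'$, as (5), and apply (8). The complete controller has state $(v,x_b)$ and is of the form (3). Steps 2–4 use the notation of (5).

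**Step 2: the initial interval.** We need estimates from every initial time. Shifting that time to zero gives a pair as in Definition 1, except that now $\hat t_0\in[0,\tau_d]$ and $\hat\sigma$ is arbitrary before $\hat t_0$. We allow this throughout.

Extend the signals into the past as follows. They vanish before $-1$. On $[-1,0)$, put $x(t)=(1+t)x(0)$ and choose bounded $(u,y)$, linear in $x_b(0)$, that steer the bank from rest to $x_b(0)$. This is possible because the bank is controllable. The extension need not satisfy any plant equation.

Let $z^k$ be the solution obtained by freezing $\sigma$ at $\sigma(t_k)$ from $t_k$ on, and freezing $\hat\sigma$ at the same value from $\hat t_k$ on. The true solution equals $z^k$ before $t_{k+1}$.

Gronwall's inequality on $[0,\hat t_0]$, followed by Lemma 5 with $a=0$ and $b=\hat t_0$, gives

$$
\|z^0\|_{\mathbb R}\le M_\kappa|(x,x_b)(0)|.\tag{A.1}
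$$

Here $M_\kappa$ is independent of the pair. If $\hat t_0=0$ and $x_b(0)=0$, Lemma 5 alone gives

$$
\|z^0\|_{\mathbb R}\lesssim\Lambda|x(0)|.\tag{A.2}
$$

**Step 3: one more switch.** Let $j=\sigma(t_{k-1})$, $i=\sigma(t_k)$ and $m=\|z^{k-1}\|_{\mathbb R}$. The solutions $z^k$ and $z^{k-1}$ agree before $t_k$, and they use the same controller signal before $\hat t_k$. On $[t_k,\hat t_k]$, their difference therefore satisfies the hypotheses of Lemma 4 with

$$
f=(A_i-A_j)x^{k-1}+(B_i-B_j)u^{k-1},\qquad g=(C_i-C_j)x^{k-1}.
$$

This remains true when earlier updates are still pending, since Lemma 4 allows any $\hat\sigma$. By that lemma and continuity of $x^k$,

$$
\|z^k\|_{(-\infty,\hat t_k)}+e^{\kappa\hat t_k}|x^k(\hat t_k)|\lesssim\Lambda m .
$$

Now apply Lemma 5 with $a=t_k$ and $b=\hat t_k$. Since $\|z^k\|_{(-\infty,t_k)}\le m$, it gives $\|z^k\|_{[\hat t_k,\infty)}\lesssim\Lambda m$. Hence

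$$
\|z^k\|_{\mathbb R}\le\mu\|z^{k-1}\|_{\mathbb R},\qquad \mu=c\kappa^pe^{\kappa\tau_d/2}.\tag{A.3}
$$

Enlarge $c,p\ge1$ so that (A.2) reads $\|z^0\|_{\mathbb R}\le\mu|x(0)|$.

**Step 4: choosing $\kappa$.** The bank has the single eigenvalue $-2\kappa$. Its state is therefore bounded, in the weighted norm, by a constant times the norm of its input. With a larger $M_\kappa$, (A.1) and (A.3) give

$$
|(x,x_b)(t)|\le M_\kappa\,\mu^{N(s,t)}e^{-\kappa(t-s)}|(x,x_b)(s)|.\tag{A.4}
$$

Decreasing $\tau_a$ enlarges the admissible class, so assume $\tau_a=\tau_d/2+\varepsilon$. Then

$$
\kappa-\frac{\ln\mu}{\tau_a}=\frac{\kappa\varepsilon-\ln(c\kappa^p)}{\tau_a}.
$$

Take $\kappa=c'\varepsilon^{-1}\ln\varepsilon^{-1}$. For a sufficiently large $c'$, independent of $\varepsilon\in(0,1/2]$, the right side is at least $K_f+1$. By (4),

$$
\mu^{N(s,t)}e^{-\kappa(t-s)}\le\mu^{N_0}e^{-(K_f+1)(t-s)}.\tag{A.5}
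$$

**Step 5: the original loop.** The error $x_f-v$ decays at rate $K_f$ and enters the loop of Steps 2–4 additively. Variation of constants with (A.4)–(A.5) proves (a).

By (a), for some $M$ independent of the pair,

$$
|x_a(t)|\le Me^{-K_ft}|x_a(0)|+M\int_0^te^{-K_f(t-s)}|\omega(s)|\,ds .
$$

The Cauchy–Schwarz inequality and Young's convolution inequality give the two assertions of (b).

In the setting of Definition 3, we have $x_f\equiv v$, $v(0)=0$ and $x_b(0)=0$. So (A.2), (A.3) and (A.5) give $\Omega(T)\le\mu^{N_0+1}$. Since $\ln\mu=O(\kappa)$, (c) follows. ∎

## Appendix B. Proof of Theorem 2

For $i=j$, use the constant pair. For $i\ne j$ and $\theta>0$, let $(\sigma,\hat\sigma)$ repeat the cycle

$$
(j,j)\text{ for time }\theta,\qquad (i,j)\text{ for time }\tau_d,\qquad (i,i)\text{ for time }\theta .
$$

The switch to $i$ is reported after $\tau_d$, and the switch back to $j$ is reported at once. There are two switches per period, and the period exceeds $\tau_d$. Hence

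$$
N(s,t)\le2+2(t-s)/\tau_d\le N_0+(t-s)/\tau_a .
$$

The pair is thus admissible and non-overlapping.

As $\theta\to0$, the set of times in $[0,T]$ at which $(\sigma,\hat\sigma)\ne(i,j)$ has measure tending to zero. By Gronwall's inequality, $\Phi(T,0)\to e^{\mathcal A_{ij}T}$. Exponential stability then gives $|e^{\mathcal A_{ij}T}|\le Me^{-\alpha T}$ for all $T$, so $\mathcal A_{ij}$ is Hurwitz. ∎

## Appendix C. Proof of Theorem 3

The following estimate involves neither the order nor the gain of a controller.

**Lemma 6.** *Let $\phi_\pm$ be real continuous functions on $[0,1]$ with $\phi_\pm(0)=1$ and*

$$
2(\phi_+*\phi_-)(t)=\int_0^t(\phi_++\phi_-)\qquad(0\le t\le1).\tag{C.1}
$$

*Then there are $h_\pm\in(0,1]$ with $h_++h_-\ge1$ and $|\phi_+(h_+)\phi_-(h_-)|\ge1/3$.*

*Proof.* Let $\delta$ be the maximum of this product over $h_\pm\in[0,1]$ with $h_++h_-\ge1$. Extend $\phi_\pm$ by zero, and let $D(t)$ be the left side of (C.1) minus the right side.

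Then $D=0$ on $[0,1]$. For $t\ge1$,

$$
D(t)=2(\phi_+*\phi_-)(t)-2(\phi_+*\phi_-)(1),
$$

so $|D(t)|\le4\delta$.

Put $S_\pm(s)=s\int_0^1e^{-st}\phi_\pm(t)\,dt$. Taking the Laplace transform of $D$ and multiplying by $s^2$ gives

$$
|2S_+S_--S_+-S_-|\le4\delta se^{-s}\le4\delta/e\qquad(s>0).
$$

Since $S_+(0)=0$ and $S_+(s)\to1$ as $s\to\infty$, there is an $s>0$ with $S_+(s)=1/2$. The left side equals $1/2$ there. Thus $\delta\ge e/8>1/3$. By continuity, both lengths can be taken positive. ∎

We prove (a) and (b) together. For (a), it suffices to treat $\tau_a=1/2$, and we set $\varepsilon=0$.

**Step 1: one move.** Suppose the plant and controller are both in mode $j$ at time $t$, and any reset at $t$ has been made. A *move* of length $h\in(0,1]$ selects a plant mode for $[t,t+h)$. If it differs from $j$, the plant switches at $t$ and the update occurs at $t+h$. If it equals $j$, there is no switch. In both cases, sub-controller $j$ runs without resets during the move.

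In the mode of (13) with index $m$ and sign $\pm$, the vector $q=J^mx$ satisfies

$$
\dot q=Aq\pm Bx_f,\qquad y=Cq .
$$

By linearity,

$$
q(t+h)=G_\pm(h)J^mx(t)+w_\pm .
$$

Here $G_\pm$ is the response matrix when controller and filter start at rest. The vector $w_\pm$ is due to $(x_c,x_f)(t)$. Neither depends on $m$.

Let $H(s)$ be the transfer function from $y$ to $x_f$ for sub-controller $j$. The first column of $G_\pm(h)$ is $e^{4h}(\phi_\pm(h),\phi_\pm'(h))^\top$, where $\phi_\pm(0)=1$ and the Laplace transform of $\phi_\pm$ is

$$
\frac{s}{s^2\mp H(s+4)}.
$$

The reciprocals of these two transforms sum to $2s$, which gives (C.1).

The average of $|q(t+h)|^2$ over the four values of $m$ is

$$
\tfrac12\operatorname{tr}\big(G_\pm(h)^\top G_\pm(h)\big)|x(t)|^2+|w_\pm|^2 .
$$

So for either sign and any length, some $m$ gives

$$
|x(t+h)|\ge e^h\rho_\pm(h)|x(t)|,\qquad \rho_\pm(h)=\frac{e^{3h}}{\sqrt2}\sqrt{\phi_\pm(h)^2+\phi_\pm'(h)^2}.\tag{C.2}
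$$

We always choose such an $m$. The functions $\rho_\pm$ depend on $j$ but not on the history.

**Step 2: two lengths for each sub-controller.** We claim that each $j$ admits $h_\pm\in(0,1]$ of one of the following types:

- *long:* $h_++h_-\ge1+2\varepsilon$ and $\rho_+(h_+)\rho_-(h_-)\ge1$;
- *steep:* $\varepsilon>0$, $h_++h_-\ge1$ and $\rho_+(h_+)\rho_-(h_-)\ge1/(2\varepsilon)$.

Start from the lengths in Lemma 6. If their sum is at least $1+2\varepsilon$, they are long, since the product is at least $e^3/6$.

Otherwise $\varepsilon>0$. The smaller length, say $h_+$, satisfies $h_++2\varepsilon<1/2+3\varepsilon\le1$. There are two possibilities.

- If $|\phi_+(h_++2\varepsilon)|\ge|\phi_+(h_+)|/2$, replace $h_+$ by $h_++2\varepsilon$. The product is at least $e^3/12>1$, so the new lengths are long.
- If not, the mean value theorem gives $h\in(h_+,h_++2\varepsilon)$ with $|\phi_+'(h)|\ge|\phi_+(h_+)|/(4\varepsilon)$. Replace $h_+$ by $h$. The product is at least $e^3/(24\varepsilon)>1/(2\varepsilon)$, so the new lengths are steep.

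Fix the lengths and the type of each $j$.

**Step 3: the switching signal.** Fix $x(0)\ne0$. First wait for a time $\theta\in(0,1]$ so small that $|x(\theta)|\ge e^{\theta-1}|x(0)|$. Then make consecutive moves.

On successive moves that start from mode $j$, alternate between sign $+$ with length $h_+$ and sign $-$ with length $h_-$. Begin with the one that has the larger $\rho$, which is at least one. (This alternation rule is borrowed from rotor walks [19].)

Let $n_j$ count the completed moves from $j$, and put

$$
\nu=\sum_{j\text{ steep}}\lfloor n_j/2\rfloor .
$$

If $\varepsilon>0$, stop switching as soon as $\nu>\nu_0:=(N_0-9)/(4\varepsilon)$. If $\varepsilon=0$, never stop. By (C.2), at the end of every move,

$$
|x(t)|\ge e^{t-1}(2\varepsilon)^{-\nu}|x(0)|,\tag{C.3}
$$

where the middle factor is $1$ if $\varepsilon=0$.

**Step 4: admissibility.** The delays are at most one and do not overlap. It remains to check (4).

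Suppose $(s,t)$ contains $N\ge1$ switches. At least $N-1$ consecutive moves lie between the first and the last of them. For each of the eight modes, the moves from that mode can be grouped into couples of opposite signs, with at most one left over. This gives at least $(N-9)/2$ couples.

At most $\nu_0$ of the couples are steep, because the construction had not stopped at the last switch. Long couples last at least $1+2\varepsilon=2\tau_a$, and steep couples last at least $1$. Therefore

$$
t-s\ge\tau_a(N-9)-\frac{N_0-9}{2}\ge\tau_a(N-N_0).
$$

This also holds for $\varepsilon=0$, when there are no steep couples. It is exactly (4).

**Step 5: the bounds.** For $T\le2$, (a) and (b) follow from $\Omega(T)\ge1$. Let $T>2$. If the construction stops by time $T$, then (C.3) gives

$$
\ln\Omega(T)\ge\nu_0\ln\frac1{2\varepsilon}-1 .
$$

Otherwise some move ends in $[T-1,T]$, and (C.3) gives $\ln\Omega(T)\ge T-2$. This proves (a) and (b).

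In the range of (c), the minimum in (b) is at least $4$, so subtracting $2$ loses at most half of it. Also $N_0-9\ge N_0/10$ and $\ln\frac1{2\varepsilon}\ge\frac12\ln\frac1\varepsilon$. These give the lower constant $1/160$.

For the upper bound, the zero controller has $\ln\Omega(T)\le5T$, because $|A|\le5$. Take the better of this controller and the one in Theorem 1(c). Neither uses resets. ∎

## References

[1] M.-R. Liu, Z. Wu, X. Du, Z. Fei, Finite-time and bumpless transfer control of asynchronously switched systems: An output feedback control approach, arXiv:2407.18481, 2024.

[2] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, Proc. 38th IEEE Conference on Decision and Control, 1999.

[3] L. Zhang, H. Gao, Asynchronously switched control of switched linear systems with average dwell time, Automatica 46 (2010) 953–958.

[4] X. Zhao, P. Shi, L. Zhang, Asynchronously switched control of a class of slowly switched linear systems, Systems & Control Letters 61 (2012) 1151–1156.

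[5] L. Hou, X. Ma, H. Sun, Stabilization of switched linear systems under asynchronous switching subject to admissible edge-dependent average dwell time, Frontiers of Information Technology & Electronic Engineering 23 (2022) 810–822.

[6] Z. G. Li, C. Y. Wen, Y. C. Soh, Observer-based stabilization of switching linear systems, Automatica 39 (2003) 517–524.

[7] G. Xie, L. Wang, Stabilization of switched linear systems with time-delay in detection of switching signal, J. Math. Anal. Appl. 305 (2005).

[8] L. Vu, K. A. Morgansen, Stability of time-delay feedback switched linear systems, IEEE Trans. Automat. Control 55 (2010).

[9] G. O. Berger, R. M. Jungers, Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal, arXiv:2009.04715, 2020.

[10] F. M. Pait, A. S. Morse, A cyclic switching strategy for parameter-adaptive control, IEEE Trans. Automat. Control 39 (1994).

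[11] D. Cheng, L. Guo, Y. Lin, Y. Wang, Stabilization of switched linear systems, IEEE Trans. Automat. Control 50 (2005).

[12] A. S. Morse, Supervisory control of families of linear set-point controllers, Part 1: Exact matching, IEEE Trans. Automat. Control 41 (1996).

[13] Y.-S. Wang, N. Matni, J. C. Doyle, A system-level approach to controller synthesis, IEEE Trans. Automat. Control 64 (2019).

[14] T. Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, IEEE Trans. Control Syst. Technol. 14 (2006).

[15] M. Vidyasagar, N. Viswanadham, Algebraic design techniques for reliable stabilization, IEEE Trans. Automat. Control 27 (1982).

[16] J. P. Hespanha, A. S. Morse, Switching between stabilizing controllers, Automatica 38 (2002).

[17] P. T. Kabamba, C. Yang, Simultaneous controller design for linear time-invariant systems, IEEE Trans. Automat. Control 36 (1991).

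[18] S.-H. Wang, E. J. Davison, On the stabilization of decentralized control systems, IEEE Trans. Automat. Control 18 (1973).

[19] V. B. Priezzhev, D. Dhar, A. Dhar, S. Krishnamurthy, Eulerian walkers as a model of self-organized criticality, Phys. Rev. Lett. 77 (1996).
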